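# ON THE RADIO RANGE THRESHOLD OF SENSOR NETWORK LOCALIZATION WITH NON-EDGE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sensor network localization problem in which exact distances are given for nodes within the radio range $R$, and all other pairs are required to be more than $R$ apart. There are $n$ sensors and a fixed number $m\ge d+1$ of anchors, placed independently and uniformly in a convex body in $\mathbb R^d$, $d\ge2$, which is either $C^2$-smooth or a planar polygon. We determine the limit law of the range at which the solution becomes unique. In the unit square, if $\pi nR^2=\log n+\frac53\log\log n+\beta$, the number of solutions converges in distribution to $2^Y$, where $Y$ is Poisson with mean $0.2336\ldots\, e^{-\beta/2}$. Without the inequalities, the coefficient $\frac53$ must be raised to at least $3$. Dimension three is critical. Beyond the mean degree at which every node has $d$ neighbors, uniqueness costs an additional $\frac23\log\log n$ for $d=2$, an additional $2\log\log\log n$ for $d=3$, and a bounded amount for $d\ge4$. We also show that, at the threshold in dimensions two and three, every false solution attracts the linearized proximal algorithm with high probability.

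**Key words.** Sensor network localization, feasibility problem, non-edge constraints, random geometric graph, unit ball global rigidity, linearized proximal algorithm

**AMS subject classifications.** Primary, 90C26, 60D05; Secondary, 52C25, 65K05

## 1. Introduction.

Let $s_1,\dots,s_n$ (the sensors) and $s_{n+1},\dots,s_{n+m}$ (the anchors) be points of a region $Q\subset\mathbb R^d$, and let $R>0$. We consider the problem of finding $x_1,\dots,x_n\in\mathbb R^d$ such that, with $x_i:=s_i$ for $i>n$,

$$\|x_i-x_j\|=\|s_i-s_j\|\quad\text{whenever }\|s_i-s_j\|\le R,\tag{1.1}$$

$$\|x_i-x_j\|>R\quad\text{whenever }\|s_i-s_j\|>R.\tag{1.2}$$

We call (1.1)–(1.2) the *full problem* and (1.1) alone the *relaxed problem*. The *confined problem* is the full problem together with the constraints $x_i\in Q$.

Much of the literature treats the relaxed problem. For uniformly distributed nodes, the known sufficient conditions for uniqueness ask that $nR^d/\log n$ exceed a constant. In the unit square the constant $8$ suffices [1]; see [11] for a nonasymptotic version. The non-edge constraints (1.2) can exclude the reflection of a sensor that has few neighbors. This observation underlies the algorithms of Kaewprapha, Li and Puttarak [5] and of Oliva et al. [7]. Garamvölgyi and Jordán [3] developed the corresponding deterministic theory, called unit ball global rigidity.

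Hu, Li and Yang [4] applied the linearized proximal algorithm (LPA) to both the full and the relaxed problem. They report that the variants which keep (1.2) succeed at a smaller radio range than the other methods tested. This suggests a question that does not depend on any algorithm: *how much radio range do the non-edge constraints save?* We have not found this question addressed. Here we answer it, as $n\to\infty$, under the following standing assumption.

**(A)** The dimension $d\ge2$ and the number $m\ge d+1$ are fixed. The region $Q$ is a convex body of volume one, which either has a $C^2$ boundary or is a planar polygon. The $n+m$ nodes are independent and uniform in $Q$.

Let $\theta_d$ be the volume of the unit ball, so that $\theta_dnR^d$ is asymptotically the mean degree. Set

$$\omega_n:=\theta_dnR^d-\Big(2-\frac2d\Big)\log n-\Big(2d-4+\frac2d\Big)\log\log n.\tag{1.3}$$

By a theorem of Penrose and Yang [9], the last node acquires $d$ neighbors when $\omega_n=O(1)$. Before that, all three problems have infinitely many solutions. The table gives, up to bounded terms, the value of $\omega_n$ at which the solution becomes unique.

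| Problem | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|
| relaxed (lower bound, from [9]) | $2\log\log n$ | $2\log\log n$ | $2\log\log n$ |
| full | $\frac23\log\log n$ | $2\log\log\log n$ | $0$ |
| confined | $0$ | $0$ | $0$ |

Our main result, Theorem 3.5, gives the second row together with an explicit limit law in every dimension. For $d=2,3$ the threshold of the full problem is not the threshold of any minimum degree condition. It is set by sensors near the boundary whose $d$ neighbors span a hyperplane almost parallel to the boundary. The mirror image of such a sensor falls outside $Q$, and its radio ball covers very little new territory in $Q$, so (1.2) may fail to exclude it.

The tessellation and cluster estimates in section 3.1 adapt methods developed for connectivity and Hamiltonicity of random geometric graphs [2, 8, 9]. The new ingredient is the analysis of mirror images in section 3.2.

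Section 2 collects notation and preliminary estimates. Section 3 describes the solution set and proves the limit laws. Section 4 applies the results to the LPA.

## 2. Notation and Preliminary Results.

We write $B(x,r)$ for a closed ball, $B(x):=B(x,1)$, $|\cdot|$ for volume, and $\sigma$ for the surface area of $Q$. Positive constants $c,C$ do not depend on $n$ and may change from line to line. "With high probability" (whp) means with probability tending to one. Two nodes are *neighbors* if they are within distance $R$, and the *degree* of a node is its number of neighbors. Almost surely, any $d+1$ nodes are affinely independent and no node lies on $\partial Q$. We assume this throughout.

**Lemma 2.1.**

(i) *The solution sets of the full and confined problems shrink as $R$ increases.*

(ii) *If a sensor has degree less than $d$, all three problems have infinitely many solutions. If a sensor has degree $d$, the relaxed problem has more than one solution.*

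*Proof.* (i) Let $R<R'$. In a solution for $R'$, a pair at true distance in $(R,R']$ keeps its distance, and so satisfies (1.2) for $R$. The other constraints are immediate.

(ii) A sensor of degree less than $d$ can move continuously while keeping the distances to its neighbors. Small moves preserve (1.2) and membership in $Q$. A sensor of degree $d$ can be reflected in the hyperplane through its neighbors. ∎

**Proposition 2.2** ([9, Theorem 1.1]). *Fix $k\ge2$. For $N$ independent uniform points in $Q$, let $r_k$ be the least range at which all degrees are at least $k$. Then*

$$\theta_dNr_k^d-(2-2/d)\log N-(2k-4+2/d)\log\log N$$

*converges in distribution to a real random variable.*

By exchangeability, the lexicographically first node of degree less than $k$ is an anchor with probability at most $m/(n+m)$. Taking $k=d$, we see that all three problems have infinitely many solutions whp if $\omega_n\to-\infty$. Taking $k=d+1$ gives the first row of the table.

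From now on, unless stated otherwise, we assume that

$$\omega_n\text{ is bounded below and }\omega_n\le\log\log n.\tag{2.1}$$

We rescale so that the radio range is $1$. The region becomes $\Omega:=Q/R$, and the density of nodes becomes

$$\lambda:=(n+m)R^d\sim(2-2/d)\,\theta_d^{-1}\log n.$$

Fix a constant $D\ge6$, depending only on $Q$, to be specified in the proof of Proposition 3.2.

**Definition 2.3.**

(a) *The* mirror image *$x'$ of a node $x$ of degree $d$ is its reflection in the hyperplane through its neighbors. The node is* ambiguous *if $B(x')$ contains no node other than $x$ and those neighbors.*

(b) *A node is* defective *if it is ambiguous or has degree less than $d$.*

(c) *For $t=\|x-y\|$, let $\Lambda(x,y):=B(x,t)\cap B(y,t)$. Nodes $x,y$ form a* weak pair *if $0<t\le D$ and each of $B(x)$ and $B(y)$ contains at most $d$ nodes outside $\Lambda(x,y)$.*

Suppose that a bounded number of nodes have been placed, and that $G\subset\Omega$ has bounded volume. The probability that a bounded number $j$ of further nodes lie at $du_1,\dots,du_j$, and that all remaining nodes avoid $G$, is

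$$(1+o(1))\,\lambda^je^{-\lambda|G|}\,du_1\cdots du_j.\tag{2.2}$$

This holds uniformly, even if $G$ depends on the $u_i$, because $\lambda^2/n\to0$. We use (2.2) for all expected counts below.

For $x\in\Omega$, let $z(x):=\operatorname{dist}(x,\partial\Omega)$. Let $H_x\supset\Omega$ be the supporting half-space at a nearest boundary point, and let $n_x$ be its inner unit normal. Since $z(y)\le\operatorname{dist}(y,\partial H_x)$, we have

$$y\in\Omega,\quad z(y)\ge z(x)\quad\Longrightarrow\quad\langle y-x,n_x\rangle\ge0.\tag{2.3}$$

If $Q$ is smooth, set $U:=\emptyset$. If $Q$ is a polygon, let $U$ consist of the points of $\Omega$ within a constant distance of a vertex, the constant being so large that $B(x,D+3)$ meets at most one side when $x\notin U$. In both cases,

$$|B(x,D+3)\cap H_x\setminus\Omega|=O(R)=o(1/\lambda)\quad\text{for }x\in\Omega\setminus U.\tag{2.4}$$

The set $U$ has bounded volume, and $|B(x)\cap\Omega|\ge c$ for all $x\in\Omega$. Hence the expected number of nodes in $U$ of degree at most $d$ is $O(\lambda^{d+1}e^{-c\lambda})=o(1)$.

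Let $V(z):=|B(0)\cap\{w:w_d\ge-z\}|$ and

$$b_d:=\frac1{\theta_{d-1}}\Big(\frac{2-2/d}{\theta_d}\Big)^{d-2+1/d}.$$

**Lemma 2.4.**

(i) *Let $g=g_n\ge0$ satisfy $g(z)\le C(1+\lambda z)$ on $[0,2]$, and $g(\zeta/\lambda)\to1$ for each $\zeta>0$. Then*

$$\lambda^d\int_{\{x\in\Omega\setminus U:\ z(x)\le2\}}e^{-\lambda V(z(x))}g(z(x))\,dx=(1+o(1))\,\sigma b_de^{-\omega_n/2}.$$

(ii) *The quantity $I:=\lambda^d\int_{\Omega\setminus U}e^{-\lambda V(z(x))}dx$ is $O(e^{-\omega_n/2})$. For $d\ge3$, the part of $I$ with $z(x)>2$ is $O(n^{-1/4})$.*

*Proof.* The function $V$ is concave and nondecreasing on $[0,\infty)$, with $V(0)=\theta_d/2$ and $V'(0)=\theta_{d-1}$. In particular, $V(z)\ge\theta_d/2+cz$ on $[0,2]$. Uniformly for $z\le2$, the level set $\{x\notin U:z(x)=z\}$ has area $(1+o(1))\sigma R^{1-d}$. Substituting $z=\zeta/\lambda$ and using dominated convergence, we find that the expression in (i) is asymptotic to

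$$\sigma R^{1-d}\lambda^{d-1}e^{-\theta_d\lambda/2}/\theta_{d-1}.$$

Since $R^{1-d}\sim(n/\lambda)^{1-1/d}$, assertion (i) follows from (1.3).

The part of $I$ with $z(x)>2$ is $O(\lambda^{d-1}ne^{-\theta_d\lambda})$. This is $O(e^{-\omega_n})$ for $d=2$, and at most $n^{-1+2/d+o(1)}$ for $d\ge3$. Together with (i) for $g=1$, this proves (ii). ∎

**Lemma 2.5.** *Let $H$ be a half-space with inner normal $n_H$. Let $x\in H$, $\langle y-x,n_H\rangle\ge0$ and $0<t:=\|y-x\|\le D$. Then*

$$\big|H\cap(B(x)\cup B(y))\setminus\Lambda(x,y)\big|\ge|H\cap B(x)|+ct.$$

*Proof.* Let $e:=(y-x)/t$. The lens $\Lambda(x,y)$ lies in the slab $\Sigma:=\{w:0\le\langle w-x,e\rangle\le t\}$. The half-balls

$$B^-:=\{w\in B(x):\langle w-x,e\rangle<0\},\qquad B^+:=\{w\in B(y):\langle w-y,e\rangle>0\}$$

are disjoint from $\Sigma$ and from each other. Up to a null set, $B^+$ is the translate of $B(x)\setminus B^-$ by $te$. Since $H+te\subset H$, the two half-balls contribute at least $|H\cap B(x)|$.

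The half-space $H$ contains every point $x+re+s$ with $r\ge0$, $s\perp e$ and $\langle s,n_H\rangle\ge0$. By the symmetry $s\mapsto-s$, it contains at least half of $\Sigma\cap B(x)\setminus\Lambda(x,y)$. The volume of that set is a continuous positive function of $t\in(0,D]$, and is asymptotic to $\theta_{d-1}t$ as $t\to0$. Hence it is at least $ct$. ∎

Finally, we recall the Blaschke–Petkantschin formula [10, Theorem 7.2.7]. Write the hyperplane through $u_1,\dots,u_d\in\mathbb R^d$ as $\Pi=\{w:\langle w,\nu\rangle=p\}$, with $\|\nu\|=1$ and $p>0$. Then

$$du_1\cdots du_d=|\det(u_2-u_1,\dots,u_d-u_1)|\;d_\Pi u_1\cdots d_\Pi u_d\;dp\,d\nu.\tag{2.5}$$

Here the determinant and the measures $d_\Pi u_i$ are taken in $\Pi$, and $d\nu$ is surface measure on the sphere. For a convex subset $K$ of a hyperplane, let $\Psi(K)$ be the integral of this absolute determinant over $K^d$. Let $\Psi_d$ be its value when $K$ is half of a $(d-1)$-dimensional unit ball.

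## 3. Solution Sets and Limit Laws.

We first reduce the number of solutions to a count of defective nodes. We then compute the probability that a node is ambiguous, and deduce the limit laws.

### 3.1. Structure of the Solution Set.

**Lemma 3.1.** *The expected number of weak pairs is $O(\lambda^{2-d}e^{-\omega_n/2})+o(1)$.*

*Proof.* Label a pair so that $z(x)\le z(y)$. Put $t:=\|x-y\|$ and $G:=\Omega\cap(B(x)\cup B(y))\setminus\Lambda(x,y)$. If the pair is weak, then each of $G\cap B(x)$ and $G\setminus B(x)$ contains at most $d$ nodes. The second set has volume $O(t)$. Thus the pair is weak with probability at most

$$C\lambda^d(1+\lambda t)^de^{-\lambda|G|}.$$

If $x\notin U$, then (2.3), (2.4) and Lemma 2.5 give $|G|\ge V(z(x))+ct-o(1/\lambda)$. These pairs contribute at most

$$C\lambda^2I\int_0^Dt^{d-1}(1+\lambda t)^de^{-c\lambda t}\,dt=O(\lambda^{2-d}I).$$

If $x\in U$, let $\Gamma_0$ be the tangent cone of $\Omega$ at the nearby vertex, intersected with $B(0)$. For large $n$, both $x+\Gamma_0$ and $y+\Gamma_0$ lie in $\Omega$. The line $(y-x)^\perp$ cuts $\Gamma_0$ into two parts. One part translates into $B^-\cap\Omega$ and the other into $B^+\cap\Omega$, with $B^\pm$ as in Lemma 2.5. Hence $|G|\ge|\Gamma_0|\ge c$, and these pairs contribute $o(1)$. ∎

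**Proposition 3.2.** *Suppose that (2.1) holds and, if $d=2$, that $\omega_n\to+\infty$. Let $S$ be the set of nodes of degree at most $d$, and let $T$ be the set of the other nodes. Then the following statements hold whp.*

(i) *The set $S$ contains no anchor, and its members are more than $6$ apart.*

(ii) *The set $T$ can be ordered so that the first $d+1$ nodes are pairwise neighbors, and each later node has at least $d+1$ earlier neighbors.*

(iii) *If no node has degree less than $d$, then the solutions of the full problem are exactly the configurations obtained by replacing an arbitrary set of ambiguous nodes by their mirror images.*

*Proof.* **Step 1: a tessellation.** Radial projection gives a bi-Lipschitz map from $[0,1]^d$ onto $Q$, with constant $\ell$, say. Rescale it to a map from $[0,1/R]^d$ onto $\Omega$. We identify subsets of this cube with their images.

Put $\varepsilon:=1/(4\ell\sqrt d)$, and fix an integer $M>\ell/\varepsilon$. For an integer $W$ chosen below, divide the cube into congruent cubical *windows*, each window into $W^d$ *blocks*, and each block into $M^d$ *cells*. For large $n$ we can arrange that the cells have side in $[\varepsilon,2\varepsilon]$. Then nodes in the same cell or in touching cells are neighbors. Each cell has volume at least $a:=(\varepsilon/\ell)^d$ in $\Omega$. Neighboring nodes are less than one block side apart in the cube.

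Call a cell *sparse* if it contains at most $d$ sensors, and a block *bad* if it contains a sparse cell. For a window $w$, let $\mathcal N(w)$ be the box formed by $w$ and the windows touching it. Any $W$ given cells are all sparse with probability $O(\lambda^{Wd}e^{-\lambda Wa})$. Fix $W$ so large that this is $o(1/n)$.

There are $O(n)$ ways to choose a window $w$ and $W$ cells of $\mathcal N(w)$. So whp every $\mathcal N(w)$ has fewer than $W$ bad blocks. Also whp, $\mathcal N(w)$ has no bad block when $w$ contains an anchor, because the anchors are independent of the sensors and $m$ is fixed. We assume both events, and take $D\ge6$ larger than the diameter in $\Omega$ of every $\mathcal N(w)$.

**Step 2: walls.** A *wall* of $\mathcal N(w)$ is a layer of its blocks, orthogonal to a coordinate axis, that contains no bad block. Each layer of windows in $\mathcal N(w)$ consists of $W$ layers of blocks, and so contains a wall.

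Two walls of $\mathcal N(w)$ with different directions share a block. If $w$ and $w'$ touch, a wall of $\mathcal N(w)$ through $w$ shares a block with any wall of $\mathcal N(w')$ that passes through $w$ in a different direction. Since $d\ge2$, the cells of all the walls form a connected family.

Start with $d+1$ sensors in one of these cells and proceed through touching cells. This orders all nodes in walls as in (ii). These nodes include the anchors, and they all have degree at least $d+1$. Continue to append any node that has at least $d+1$ neighbors already listed. Let $T'$ be the final list, and let $S'$ be its complement. Then $T'\subset T$, and every node of $S'$ has at most $d$ neighbors in $T'$.

**Step 3: the remaining nodes.** Let $x\in S'$ lie in the window $w$. On each side where $\mathcal N(w)$ extends beyond $w$, choose a wall in the outer layer of windows. These walls and the faces of the cube enclose $x$. An edge cannot jump over a wall, and nodes in walls belong to $T'$. Hence the connected component of $x$ in the neighbor graph on $S'$ has diameter at most $D$.

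Suppose that this component has at least two nodes, and let $x_1,x_2$ realize its diameter. The component lies in $\Lambda(x_1,x_2)$, so every neighbor of $x_1$ or $x_2$ outside that lens belongs to $T'$. Thus $x_1,x_2$ form a weak pair. By Lemma 3.1, whp there is no weak pair. Then all neighbors of each node of $S'$ lie in $T'$, so $S'=S$ and $T'=T$. Two nodes of $S$ within distance $6$ would also form a weak pair. This proves (i) and (ii).

**Step 4: the solutions.** A point is determined by its distances to $d+1$ affinely independent points. By (ii), any solution of (1.1) therefore agrees on $T$ with an isometry of $\mathbb R^d$. This isometry fixes the anchors, so it is the identity. Each node $x$ of degree $d$ must then be placed at $x$ or at $x'$, and all such choices satisfy (1.1).

Since $\|x'-x\|\le2$, assertion (i) shows that (1.2) holds between any two nodes of $S$, whatever the choices. Between $x'$ and the nodes of $T$, it holds exactly when $x$ is ambiguous. ∎

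### 3.2. Mirror Images near the Boundary.

For $x\in\Omega$, define

$$f_2(x):=\frac{\lambda^d}{d!}\int_{(B(x)\cap\Omega)^d}\exp\big(-\lambda|\Omega\cap(B(x)\cup B(x'))|\big)\,du_1\cdots du_d,\tag{3.1}$$

where $x'$ is the reflection of $x$ in the hyperplane through $u_1,\dots,u_d$. By (2.2), a node at $x$ is ambiguous with probability $(1+o(1))f_2(x)$.

**Lemma 3.3.** *The part of $\lambda\int_\Omega f_2$ in which $x'\in\Omega$ is $O(e^{-\omega_n/2})+o(1)$. The same bound holds for the expected number of ambiguous nodes whose mirror image lies in $\Omega$.*

*Proof.* For fixed $u_1,\dots,u_d$, the map $x\mapsto x'$ preserves volume, the domain of integration and the integrand. At the cost of a factor $2$, we may assume that $z(x)\le z(x')$. The points $x\in U$ contribute $o(1)$.

For $x\notin U$, put $p:=\|x'-x\|/2$. By (2.3), (2.4) and Lemma 2.5, the volume in (3.1) is at least $V(z(x))+cp-o(1/\lambda)$. By (2.5), with the origin at $x$, the integral of $e^{-c\lambda p}$ over $B(x)^d$ is $O(1/\lambda)$. The total is therefore $O(I)+o(1)$. The second assertion follows from (2.2). ∎

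The remaining mirror images are described by an integral in a half-space. Put $x=0$, $B:=B(0)$ and $H:=\{w:w_d\ge-z\}$, and define

$$J(z):=\int_{(B\cap H)^d}e^{-\lambda A}\,du_1\cdots du_d,\qquad A:=|H\cap B(x')\setminus B|.$$

Set

$$j(\lambda):=\begin{cases}\dfrac{20\pi\,\Gamma(2/3)}{81\sqrt3}\,\lambda^{-2/3},&d=2,\\[3mm]\dfrac43\,\Psi_3\,\dfrac{\log\lambda}{\lambda},&d=3,\\[3mm]\dfrac{d(d-2)\theta_d\Psi_d}{(d-3)\theta_{d-1}}\,\dfrac1\lambda,&d\ge4.\end{cases}$$

**Lemma 3.4.** *As $\lambda\to\infty$, we have $J(z)\le C(j(\lambda)+z)$ for $0\le z\le2$. Moreover, $J(\zeta/\lambda)/j(\lambda)\to1$ for each $\zeta>0$.*

*Proof.* In (2.5), write $\nu=\xi\sin\varphi-e_d\cos\varphi$, where $\xi\perp e_d$ is a unit vector and $0<\varphi<\pi$. Then $x'=2p\nu$. With $K:=\Pi\cap B\cap H$, rotational symmetry gives

$$J(z)=(d-1)\theta_{d-1}\int_0^\pi\!\int_0^1\Psi(K)\,e^{-\lambda A}\sin^{d-2}\varphi\;dp\,d\varphi.\tag{3.2}$$

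Let $\tau:=\xi\cos\varphi+e_d\sin\varphi$. For $s\perp\nu$, the point $(p+r)\nu+s$ lies in $H$ if and only if

$$z-(p+r)\cos\varphi+\langle s,\tau\rangle\sin\varphi\ge0.\tag{3.3}$$

**Step 1: uniform bounds.** For $\varphi\ge\pi/2$, Lemma 2.5 gives $A\ge cp$. Hence

$$\Psi(K)e^{-\lambda A}\le Ce^{-c\lambda p}\qquad(\varphi\ge\pi/2).\tag{3.4}$$

For $\varphi<\pi/2$, we claim that

$$\Psi(K)e^{-\lambda A}\le C(1+\lambda p\varphi^2)^{-(d+1)/3}\,\mathbf 1\{p\le2(\varphi+z)\}.\tag{3.5}$$

If $K\ne\emptyset$, then (3.3) gives $p\cos\varphi\le z+\sin\varphi$. This yields $p\le2(\varphi+z)$ for $\varphi\le\pi/3$, and that inequality is trivial for larger $\varphi$.

To bound $A$, follow the ray $w(t):=k+t\xi$ from a point $k\in K$. The ray stays in $H$, and

$$\|w(t)\|^2-\|w(t)-x'\|^2=4pt\sin\varphi.$$

Let $t_1\le t_2$ be the times at which it leaves $B$ and $B(x')$. Inside a unit ball, the squared distance to the center increases at rate at most $2$. Therefore

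$$t_1\ge\tfrac12(1-\|k\|^2),\qquad t_2-t_1\ge2pt_1\sin\varphi.$$

The map $(k,t)\mapsto k+t\xi$ is injective with Jacobian $\sin\varphi$, so

$$A\ge p\sin^2\varphi\int_K(1-\|k\|^2)\,dk.$$

For $\delta>0$, the set $\{k\in\Pi:0\le1-\|k\|^2\le\delta\}$ has measure at most $C\sqrt\delta$. Writing $|K|$ for the $(d-1)$-dimensional volume and taking $\delta=(|K|/2C)^2$, we obtain $A\ge cp\varphi^2|K|^3$. Since $K$ is convex, $\Psi(K)\le(d-1)!\,|K|^{d+1}$. Maximizing the resulting bound over $|K|\le\theta_{d-1}$ proves (3.5).

**Step 2: small angles.** Suppose that $\varphi\to0$, $z/\varphi\to0$ and $p/\varphi\to q\in[0,1)$, with $p>0$. By (3.3), in the coordinates of $\Pi$ the set $K$ converges to the cap

$$K_q:=\{s\in\mathbb R^{d-1}:\|s\|\le1,\ s_1\ge q\}.$$

We claim that

$$\frac A{p\varphi^2}\to\int_{S^{d-2}}(\chi_1-q)_+^2\,d\chi,\tag{3.6}$$

where $S^0$ carries counting measure. The set $B(x')\setminus B$ consists of the points $(p+r)\nu+s$ with $r>0$ and

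$$1-(r+p)^2<\|s\|^2\le1-(r-p)^2.$$

Condition (3.3) forces $r=O(\varphi)$. For such $r$, the norm $\|s\|$ ranges over an interval of length $(2+o(1))rp$ located at $1+o(1)$. With $s=\|s\|\chi$ and $\chi_1=\langle\chi,\tau\rangle$, condition (3.3) reads $r/\varphi\le\chi_1-q+o(1)$, uniformly in $\chi$. Integrating $2rp$ over $r$ and $\chi$ gives (3.6).

The limit in (3.6) equals $(1-q)^2$ for $d=2$. It equals $\pi/2$ for $d=3$ and $q=0$.

**Step 3: the case $d=2$.** In (3.2), the range $\varphi\ge\pi/2$ contributes $O(1/\lambda)$ by (3.4). The range $\varphi<\min\{z,\pi/2\}$ contributes $O(z^2)$ by (3.5). On the rest, substitute $\varphi=\lambda^{-1/3}\alpha$ and $p=q\varphi$, so that $dp\,d\varphi=\lambda^{-2/3}\alpha\,dq\,d\alpha$. By (3.5), the new integrand is at most

$$C\alpha(1+q\alpha^3)^{-1}\mathbf 1\{q\le4\},$$

which is integrable on $(0,\infty)^2$. This proves the upper bound.

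Now let $z=\zeta/\lambda$, and fix $\alpha$ and $q$. If $q>1$, then $K$ is eventually empty. If $q<1$, then Step 2 gives $\Psi(K)\to(1-q)^3/3$ and $\lambda A\to\alpha^3q(1-q)^2$. By dominated convergence,

$$\begin{aligned}\lambda^{2/3}J(\zeta/\lambda)&\to\frac23\int_0^1\!\int_0^\infty(1-q)^3e^{-\alpha^3q(1-q)^2}\alpha\,d\alpha\,dq\\&=\frac29\,\Gamma(2/3)\int_0^1q^{-2/3}(1-q)^{5/3}\,dq=\frac29\,\Gamma(2/3)\cdot\frac{10\pi}{9\sqrt3}.\end{aligned}$$

**Step 4: the case $d=3$.** The range $\varphi\ge\pi/2$ again contributes $O(1/\lambda)$. For $\varphi<\pi/2$, (3.5) gives

$$\int_0^1\Psi(K)e^{-\lambda A}\,dp\le C\min\{\varphi+z,\ 1/(\lambda\varphi^2)\}.$$

Multiply by $\sin\varphi$, and use the first bound for $\varphi\le\lambda^{-1/3}$ and the second bound otherwise. This gives $J(z)\le C(z+\lambda^{-1}\log\lambda)$. For $z=\zeta/\lambda$, it also shows that the angles outside

$$\mathcal J:=[\lambda^{-1/3}\log\lambda,\ 1/\log\lambda]$$

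contribute $O(\lambda^{-1}\log\log\lambda)$.

Take any sequence of angles $\varphi\in\mathcal J$, and substitute $p=y/(\lambda\varphi^2)$. For fixed $y>0$, Step 2 applies with $q=0$. Using the dominating function $C(1+y)^{-4/3}$, we obtain

$$\lambda\varphi^2\int_0^1\Psi(K)e^{-\lambda A}\,dp\to\Psi_3\int_0^\infty e^{-\pi y/2}\,dy=\frac{2\Psi_3}\pi.$$

Since the sequence was arbitrary, the convergence is uniform on $\mathcal J$. Hence

$$J(\zeta/\lambda)\sim2\pi\cdot\frac{2\Psi_3}{\pi\lambda}\int_{\mathcal J}\frac{d\varphi}\varphi\sim\frac43\,\Psi_3\,\frac{\log\lambda}\lambda.$$

**Step 5: the case $d\ge4$.** Substitute $p=y/\lambda$. By (3.4) and (3.5), the integrand of $\lambda J(z)$ is bounded by $Ce^{-cy}$ for $\varphi\ge\pi/2$, and by $C\varphi^{d-2}(1+y\varphi^2)^{-(d+1)/3}$ for $\varphi<\pi/2$. The latter function is integrable because $d\ge4$. This proves the upper bound.

Let $z=\zeta/\lambda$, and fix $y$ and $\varphi$. Then $K$ converges to a half-ball. In the direction $\chi\in S^{d-1}$, the set $B(x')\setminus B$ has radial thickness $2p\langle\chi,\nu\rangle_++O(p^2)$. Therefore

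$$\frac Ap\to2\int_{\{\chi_d>0\}}\langle\chi,\nu\rangle_+\,d\chi=\theta_{d-1}(1-\cos\varphi).$$

Indeed, the integral is the volume of the projection of $\{\chi:\chi_d>0,\ \langle\chi,\nu\rangle>0\}$ onto $\nu^\perp$. That projection is a half-ball with a half-ellipsoid of semiaxes $|\cos\varphi|,1,\dots,1$ removed if $\varphi<\pi/2$, and added otherwise. It follows that

$$\lambda J(\zeta/\lambda)\to(d-1)\Psi_d\int_0^\pi\frac{\sin^{d-2}\varphi}{1-\cos\varphi}\,d\varphi=(d-1)\Psi_d\int_0^\pi\sin^{d-4}\varphi\,d\varphi=\frac{d(d-2)\theta_d\Psi_d}{(d-3)\theta_{d-1}}.\qquad∎$$

### 3.3. Limit Laws.

Define

$$\epsilon_n:=\begin{cases}\frac23\log\log n,&d=2,\\2\log\log\log n,&d=3,\\0,&d\ge4,\end{cases}$$

and

$$\kappa_2:=\frac{5\pi^{1/6}\Gamma(2/3)}{81\sqrt3},\qquad\kappa_3:=\frac{2\Psi_3}{9\pi^{7/3}},$$

$$\kappa_d:=\frac{b_d}{(d-1)!}\left[\Big(\frac{\theta_d}2\Big)^{d-1}+\frac{(d-2)\theta_d\Psi_d}{(d-3)\theta_{d-1}}\right]\quad(d\ge4).$$

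We can now state the main theorem.

**Theorem 3.5.** *Assume (A). Suppose that $\omega_n-\epsilon_n\to\beta\in\mathbb R$, and put $\eta:=\kappa_d\,\sigma e^{-\beta/2}$.*

(i) *The probability that the full problem has a unique solution tends to $e^{-\eta}$.*

(ii) *If $d\in\{2,3\}$, the number of solutions converges in distribution to $2^Y$, where $Y$ is Poisson with mean $\eta$. Moreover, whp every sensor that is misplaced by some solution is placed outside $Q$.*

*Proof.* Condition (2.1) holds for large $n$, and $\omega_n\to+\infty$ if $d\le3$. Thus Proposition 3.2 applies. Let $Y_n$ be the number of defective nodes. We show that $Y_n$ is asymptotically Poisson with mean $\eta$.

Let $f_1(x)$ be the probability that a Poisson variable with mean $\lambda|B(x)\cap\Omega|$ is less than $d$, and put $f:=f_1+f_2$. By (2.2), a node at $x$ is defective with probability $(1+o(1))f(x)$. We first prove that

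$$\lambda\int_\Omega f\to\eta.\tag{3.7}$$

The set $U$ contributes $o(1)$. By (2.4), $\lambda\int_\Omega f_1=O(I)+o(1)$, which tends to zero for $d\le3$. For $d\ge4$, the degrees below $d-1$ contribute $O(I/\lambda)$. Lemma 2.4, with $g(z)=(2V(z)/\theta_d)^{d-1}$, then gives

$$\lambda\int_\Omega f_1\to\frac{(\theta_d/2)^{d-1}}{(d-1)!}\,\sigma b_de^{-\beta/2}.$$

The points with $z(x)>2$ contribute $o(1)$ to $\lambda\int f_2$. For $d\ge3$ this follows from Lemma 2.4(ii). For $d=2$ it follows from Lemma 3.3, since the mirror images of these points lie in $\Omega$. For $x\notin U$ with $z=z(x)\le2$, (2.4) gives

$$f_2(x)=(1+o(1))\frac{\lambda^d}{d!}e^{-\lambda V(z)}\big(J(z)+O(R)\big).$$

By Lemma 3.4 and the bound $j(\lambda)\ge c/\lambda$, Lemma 2.4(i) applies with $g=J/j(\lambda)$. Hence

$$\lambda\int_\Omega f_2=(1+o(1))\frac{\lambda j(\lambda)}{d!}\,\sigma b_de^{-\omega_n/2}+o(1).$$

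For $d=2$ and $d=3$ we have $\lambda\sim\pi^{-1}\log n$, with $b_2=\frac12\pi^{-1/2}$ and $b_3=\pi^{-7/3}$. Substituting these values, $j(\lambda)$ and $\omega_n=\epsilon_n+\beta+o(1)$ proves (3.7) in each case.

Next, fix $r\ge1$. Let $W_r$ count the $r$-element sets of defective nodes whose members are more than $6$ apart. Whether a node $x$ is defective depends only on the nodes in $B(x,3)$. So, by (2.2),

$$\mathbb EW_r=(1+o(1))\frac{\lambda^r}{r!}\int f(x_1)\cdots f(x_r)\,dx_1\cdots dx_r,$$

where the integral is over tuples whose members are more than $6$ apart. Since $f\le C\lambda^de^{-c\lambda}$, we have $\sup_x\lambda\int_{B(x,6)\cap\Omega}f\to0$. Together with (3.7), this gives $\mathbb EW_r\to\eta^r/r!$.

A set of diameter $1$ contains at most $d+1$ nodes of degree at most $d$. Hence a ball of radius $6$ contains at most a constant number $C_0$ of defective nodes. Greedy selection gives

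$$\binom{\lceil Y_n/C_0\rceil}r\le W_r\le\binom{Y_n}r.$$

The first inequality shows that every moment of $Y_n$ is bounded. The second is an equality whp, by Proposition 3.2(i). The Cauchy–Schwarz inequality therefore gives $\mathbb E\binom{Y_n}r\to\eta^r/r!$. By the method of moments, $Y_n$ converges to the Poisson law with mean $\eta$.

By Proposition 3.2 and Lemma 2.1(ii), whp the solution is unique if and only if $Y_n=0$. This proves (i). For $d\le3$, whp no node has degree less than $d$, and then there are exactly $2^{Y_n}$ solutions. The last assertion follows from Lemma 3.3. ∎

In the next corollary, (2.1) is not assumed.

**Corollary 3.6.** *Assume (A).*

(i) *The full problem has a unique solution whp if $\omega_n-\epsilon_n\to+\infty$. It has more than one solution whp if $\omega_n-\epsilon_n\to-\infty$.*

(ii) *The confined problem has a unique solution whp if $\omega_n\to+\infty$. It has infinitely many solutions whp if $\omega_n\to-\infty$.*

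*Proof.* Assertion (i) follows from Theorem 3.5 and Lemma 2.1(i), by letting $\beta\to\pm\infty$.

For the first part of (ii), Lemma 2.1(i) allows us to assume (2.1). The expected number of nodes of degree less than $d$ is $O(I)+o(1)=o(1)$. By Lemma 3.3, whp no ambiguous node has its mirror image in $\Omega$. Proposition 3.2(iii) now gives uniqueness. The second part was noted after Proposition 2.2. ∎

**Remark 3.1.**

(a) In the unit square, which is the setting of [4], we have $\sigma=4$. If $\pi nR^2=\log n+\frac53\log\log n+\beta$, the full problem has a unique solution with probability tending to

$$\exp\Big(-\frac{20\pi^{1/6}\Gamma(2/3)}{81\sqrt3}\,e^{-\beta/2}\Big)=\exp\big(-0.2336\ldots\,e^{-\beta/2}\big).$$

(b) The non-edge constraints do not change the leading term of the threshold, which is already forced by Proposition 2.2. The gain is in the second-order term. Our results are asymptotic and concern exact distances; they make no quantitative claim about small networks.

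## 4. Application to the Linearized Proximal Algorithm.

Write $x=(x_1,\dots,x_n)$. Let $E(x)$ list the residuals $\|x_i-x_j\|^2-\|s_i-s_j\|^2$ of (1.1). As in [4], let $F(x)$ list $E(x)$, $-E(x)$ and the functions $R^2-\|x_i-x_j\|^2$ for the pairs in (1.2). Let $h_1$ be the distance to the nonpositive orthant, and let $h_2:=\frac12h_1^2$. For $h\in\{h_1,h_2\}$ and a stepsize $v>0$, the LPA [4, 6] is the iteration

$$x^{k+1}=x^k+\operatorname*{arg\,min}_s\Big\{h\big(F(x^k)+F'(x^k)s\big)+\frac1{2v}\|s\|^2\Big\}.$$

The Robinson condition in [4, Theorems 4.3 and 4.4] fails here, because $F$ contains both $E$ and $-E$. We use instead the standard local argument at a sharp minimum (cf. [12]).

**Theorem 4.1.** *Assume (A), let $d\in\{2,3\}$, and suppose that $\omega_n-\epsilon_n\to\beta\in\mathbb R$. Then the following holds whp. For every solution $x^*$ of the full problem and every $v>0$, the LPA converges to $x^*$ from all initial points in a neighborhood of $x^*$. The convergence is quadratic for $h_1$ and linear for $h_2$.*

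*In particular, with probability tending to $1-e^{-\eta}$, there is a nonempty open set of initial points from which the LPA converges to a false solution of the full problem.*

*Proof.* We work on the event that Proposition 3.2 holds and no node has degree less than $d$.

First, $E'(x^*)$ is injective. A vector in its kernel is a velocity field that vanishes at the anchors and preserves all edge lengths to first order. On the first $d+1$ nodes of $T$, it agrees with an infinitesimal isometry. Each later node of $T$, and each node of $S$ in either of its two positions, has $d$ linearly independent edges to nodes already treated. So the field agrees with that infinitesimal isometry at every node. Since it vanishes at $d+1$ affinely independent anchors, it is zero.

For $x$ near $x^*$, put $\Delta:=x^*-x$ and $\phi(s):=h_1(F(x)+F'(x)s)$. With constants depending on the network, we have $\phi(\Delta)=O(\|\Delta\|^2)$ and

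$$\phi(s)\ge\|E(x)+E'(x)s\|\ge c\|s-\Delta\|-O(\|\Delta\|^2).$$

Let $s$ be the LPA step, so that the new error is $\|s-\Delta\|$. For $h_1$, comparison with $\Delta$ gives $\phi(s)\le\phi(\Delta)+\|\Delta\|^2/(2v)$. Hence $\|s-\Delta\|=O(\|\Delta\|^2)$.

For $h_2$, strong convexity of the subproblem gives

$$v\phi(s)^2+\|s-\Delta\|^2\le v\phi(\Delta)^2+\|\Delta\|^2.$$

Hence $(1+vc^2/2)\|s-\Delta\|^2\le\|\Delta\|^2+O(\|\Delta\|^4)$, which is a contraction for small $\|\Delta\|$. The last assertion follows from Theorem 3.5. ∎
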